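# SYNCHRONOUS Q-LEARNING WITH AVERAGE COST ON ARBITRARY STATE SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the synchronous relative value iteration (RVI) Q-learning algorithm, started from zero, for problems with finitely many actions, costs in $[0,1]$, and an arbitrary measurable state space. No continuity or compactness is assumed. Suppose that the optimality equation has a bounded solution and that the stepsizes are $(n+1)^{-\omega}$. If $1/2<\omega\le1$, the offset converges almost surely to the optimal cost and the Bellman residual vanishes at each state-action pair. If $0<\omega\le1/2$, convergence can fail. Under uniform recurrence and for $\omega>1/2$, the Q-factors converge as well and greedy control is asymptotically optimal. We also show that, with a tuned constant stepsize, $O(H^2\varepsilon^{-3}\log|A|)$ iterations estimate the optimal cost within $\varepsilon$ at fixed confidence, where $H$ bounds the span of the solution. For Watkins's discounted algorithm with effective horizon $H$, the corresponding number is $O(H^4\varepsilon^{-2}\log|A|)$. When the number of states is unrestricted, no estimator improves either bound by more than a constant factor.

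**Key words.** Q-learning, average cost control, general state space, stochastic approximation, ODE method, sample complexity

**AMS subject classifications.** 93E20, 93E35, 62L20

## 1. Introduction.

Abounadi, Bertsekas, and Borkar [1] proved that RVI Q-learning converges for finite controlled Markov chains with a common recurrent state. They left open the rate of convergence and the case of infinitely many states. Behind both questions lies a third: does Q-learning need more iterations when there are more states?

Much has since been learned about finite models. Wan, Yu, and Sutton [17] extended convergence to weakly communicating chains. Bravo and Cominetti [5] obtained a rate, which Kar et al. [10] improved to about $n^{-1/6}$, with constants depending on the number of states and on a hitting time. Jiao et al. [9] estimated the optimal average reward with $\tilde O(H^3\varepsilon^{-3})$ iterations of Q-learning with increasing discount factors. For discounted problems, Wainwright [15] obtained $\tilde O(H^5\varepsilon^{-2})$ iterations, and Li et al. [13] obtained $\tilde O(H^4\varepsilon^{-2})$. The latter also showed that Q-learning can be slower than model-based methods [2] by a factor $H$. All these bounds grow with $\log|S|$ and say nothing about an infinite state space $S$.

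Results for infinite spaces generally use additional structure. Kara and Yüksel [11] quantize a continuous model and prove convergence to the solution of the quantized problem. Classical adaptive control with an unknown disturbance law also relies on continuity [7], while the regret bounds of [16] depend on a dimension associated with the disturbance.

There is a real obstruction to extending the ODE method of [1]. With infinitely many states, at every iteration there may be states at which all samples so far have been misleading. The averaged noise then does not vanish in the max-norm, and the minimization steers toward precisely these states. We show that the unmodified algorithm nevertheless works. Throughout, the action set $A$ is finite and costs lie in $[0,1]$.

(i) If the optimality equation has a bounded solution and the stepsizes are nonsummable and $O(n^{-\omega})$ with $\omega>1/2$, then the offset converges a.s. to the optimal cost and the Bellman residual tends to zero pointwise (Theorem 3.5). The error bounds do not involve the state space.

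(ii) The exponent $1/2$ is sharp (Theorem 3.7). By comparison, in finite dimensions with bounded noise, stepsizes $o(1/\log n)$ suffice for tracking the ODE [4].

(iii) With the stepsizes of (i) and a uniform version of the recurrence assumption of [1], the Q-factors converge pointwise a.s. Greedy control is asymptotically optimal, even when learning uses the observed disturbances of the controlled trajectory itself (Theorem 3.6).

(iv) With a constant stepsize chosen using a span bound $H$, the optimal cost is estimated in $O(H^2\varepsilon^{-3}\log|A|)$ iterations (Theorem 4.2). Discounted Q-learning needs $O(H^4\varepsilon^{-2}\log|A|)$ iterations for any given Q-factor (Theorem 4.3). At fixed confidence, both orders are minimax optimal over models of unrestricted size (Theorem 4.4).

Thus the extra factor $H$ found in [13] ceases to be a defect of Q-learning on large state spaces. The faster rates of [2], [18] contain $\log|S|$, which our hard models make large. Theorem 4.3 also sharpens the bound of [13] for finite models.

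The proofs rest on two ideas. First, exponential moments of individual Q-factors are dominated by a risk-sensitive value iteration, in the sense of [8], at a price proportional to $\log|A|$ per unit of ODE time. Second, the iterates track the ODE on windows of many lengths, and the smoothing effect of the ODE carries regularity from long windows to short ones. The smoothing estimate adapts the coupling of Cominetti, Soto, and Vaisman [6]. The principle that one state can be evaluated at a cost independent of $|S|$ goes back to the sparse sampling of Kearns, Mansour, and Ng [12]. Norms that take the supremum over states outside the expectation are used for multilevel Monte Carlo methods in [3].

Section 2 gives the model and the algorithm. Section 3 treats convergence, section 4 treats rates, and section 5 lists open questions. The Appendix collects elementary facts, labeled (A1)–(A5).

## 2. The model and the algorithm.

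**2.1. Preliminaries.** Let $S$ be a measurable space and $A$ a set of $r\ge2$ actions. Put $Z=S\times A$ and $L=\log r$. The controlled chain is
$$X_{n+1}=F(X_n,A_n,\xi_n),$$
where the $\xi_n$ are i.i.d. copies of a random element $\xi$ with unknown law. The map $F$ and the cost $g(z,\xi)\in[0,1]$ are measurable. Actions are chosen nonanticipatively to minimize
$$J=\limsup_{N\to\infty}\frac1N\sum_{n<N}E\,g(X_n,A_n,\xi_n).\tag{2.1}$$
The simulation model of [1] is the case where $\xi$ lists one independently drawn successor for each state-action pair. We allow any dependence between pairs.

For bounded measurable $u$ on $Z$, write
$$Mu(x)=\min_b u(x,b),\qquad Tu(z)=E[g(z,\xi)+Mu(F(z,\xi))].$$
We often abbreviate $g(z,\xi)$ and $F(z,\xi)$ to $g$ and $F$.

ASSUMPTION 2.1. *There are $H\ge1$, a measurable $q:Z\to[0,H]$, and a constant $\beta$ such that*
$$Tq=q+\beta.\tag{2.2}$$

Every finite weakly communicating model satisfies this assumption. Let $\Delta(x,a)=q(x,a)-Mq(x)\ge0$. Summing (2.2) along a trajectory gives
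$$J=\beta+\limsup_{N\to\infty}\frac1N\sum_{n<N}E\,\Delta(X_n,A_n).\tag{2.3}$$
Hence $\beta\in[0,1]$ is the optimal cost.

The next assumption is used only in Theorem 3.6. It bounds the mean time to reach a reference state, uniformly over policies.

ASSUMPTION 2.2. *There are a state $x_*$, with $\{x_*\}$ measurable, and a measurable $w:S\to[1,K]$ such that, for all $(x,a)$,*
$$1+E[w(F(x,a,\xi));\,F(x,a,\xi)\ne x_*]\le w(x).$$

**2.2. RVI Q-learning.** Fix $z_0\in Z$ and deterministic stepsizes $\gamma_n\in(0,1]$. Suppose that $t_n=\sum_{k<n}\gamma_k\to\infty$. Starting from $Q^0=0$, the synchronous algorithm of [1] with offset $f_n=Q^n(z_0)$ is
$$Q^{n+1}(z)=Q^n(z)+\gamma_n\big[g(z,\xi_n)+MQ^n(F(z,\xi_n))-f_n-Q^n(z)\big].\tag{2.4}$$
The functions $W^n=Q^n+\sum_{k<n}\gamma_kf_k$ satisfy
$$W^{n+1}(z)=(1-\gamma_n)W^n(z)+\gamma_n\big[g(z,\xi_n)+\alpha MW^n(F(z,\xi_n))\big],\qquad W^0=0,\tag{2.5}$$
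with $\alpha=1$. For $\alpha<1$, (2.5) is Watkins's algorithm. Unless stated otherwise, $\alpha=1$.

By induction, $0\le W^n\le t_n$. Also,
$$f_{n+1}=(1-\gamma_n)f_n+W^{n+1}(z_0)-W^n(z_0).\tag{2.6}$$
It follows that $|f_n|\le1+t_n$ and
$$|W^{n+1}-W^n|\le\gamma_n(1+t_n),\qquad |Q^{n+1}-Q^n|\le2\gamma_n(1+t_n).\tag{2.7}$$
Let $n_j$ be the first index with $t_n\ge j^{1/3}$. By (2.7), the max-norm oscillations of $W^n$ and $Q^n$ over $n_j\le n<n_{j+1}$ are $O(j^{-1/3})$. It will therefore suffice to prove almost sure limits along $\{n_j\}$.

*Remark.* Each $Q^n(z)$ depends on finitely many earlier entries, so it can be computed recursively even when $S$ is infinite. This computation can be exponentially long. Our bounds count iterations, that is, samples of $\xi$. In the finite simulation model, one iteration uses $|S|r$ transitions.

## 3. Convergence of RVI Q-learning.

**3.1. Comparison lemmas.** For a bounded random variable $X$ and a bounded, jointly measurable random function $Y$ on $Z$, define
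$$R_\theta[X]=\frac1\theta\log Ee^{\theta X},\qquad \mathcal E_\theta^\pm(Y)=\sup_zR_\theta[\pm Y(z)],\qquad \|Y\|_p=\sup_z\big(E|Y(z)|^p\big)^{1/p}.$$
A formula containing $\pm$ holds for either sign, used consistently. We also use
$$\varphi_\lambda(y)=\lambda^{-1}\log(1+\lambda y),\qquad\text{for which}\qquad R_\lambda[\varphi_\lambda(X)]=\varphi_\lambda(EX).\tag{3.1}$$

LEMMA 3.1. *Let $Y$ be independent of $\xi$, let $\gamma,\alpha\in(0,1]$, and put*
$$Y'=(1-\gamma)Y+\gamma[g+\alpha MY(F)],\qquad \mu=1-\gamma+\gamma\alpha.$$
*Let $\theta,\theta',\eta>0$ satisfy $\mu\theta'\le\theta$ and $\gamma\theta'\le\eta$. Suppose that bounded deterministic functions $u,u'$ and a constant $v$ satisfy*
$$\pm\big\{(1-\gamma)u+\gamma R_{\pm\eta}[g+\alpha Mu(F)]-u'\big\}\le\gamma v\quad\text{on }Z.\tag{3.2}$$
*Then*
$$\mathcal E^\pm_{\theta'}(Y'-u')\le\mu\,\mathcal E_\theta^\pm(Y-u)+\gamma(v+L/\theta).$$

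*Proof.* Fix $z$. Put $V=\pm(Y-u)$ and $G=\pm[g+\alpha Mu(F)]$. By (3.2),
$$\pm(Y'-u')(z)\le(1-\gamma)V(z)+\gamma\alpha\max_bV(F,b)+\gamma(G-R_\eta[G])+\gamma v.$$
Given $\xi$, the point $F$ is fixed and the law of $V$ is unchanged. By (A1), the conditional value of $R_{\theta'}$ for the sum of the first two terms is at most $\mu\mathcal E_\theta^\pm(Y-u)+\gamma L/\theta$. The third term depends only on $\xi$, and
$$R_{\theta'}[\gamma(G-R_\eta[G])]=\gamma(R_{\gamma\theta'}[G]-R_\eta[G])\le0.$$
Integrating over $\xi$ proves the claim. □

For the rest of this section, Assumption 2.1 is in force. Define
$$D^n=W^n-\beta t_n-q,\qquad \hat TD=T(q+D)-q-\beta=E[M(\Delta+D)(F)].$$
The map $\hat T$ is nonexpansive in the max-norm, and $\hat T0=0$. On random functions it acts separately on each realization. Bounding a maximum of $p$th powers by their sum gives
$$\|\hat TY-\hat TY'\|_p\le r^{1/p}\|Y-Y'\|_p.\tag{3.3}$$

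LEMMA 3.2. *Start (2.5) at time $m$ from a deterministic function with $|D^m|\le B$. Let*
$$\bar D^m=D^m,\qquad \bar D^{k+1}=(1-\gamma_k)\bar D^k+\gamma_k\hat T\bar D^k.$$
*Suppose that $t_n-t_m\le\ell$, that $\gamma_k\le\gamma$ for $m\le k<n$, and that $0<\theta\gamma B\le1/8$. Then*
$$\mathcal E_\theta^\pm(D^n-\bar D^n)\le \ell L/\theta+\theta\gamma(\ell H^2+16B^2).$$

*Proof.* Put $\eta=\theta\gamma$ and $\varphi=\varphi_{\pm2\eta}$. The functions
$$y_k=\bar D^k-B,\qquad h_k=M(\Delta+y_k)$$
take values in $[-2B,0]$, and $y_{k+1}=(1-\gamma_k)y_k+\gamma_kEh_k(F)$. We claim that
$$\pm M(\Delta+\varphi(y_k))\le\pm\varphi(h_k).\tag{3.4}$$
For the upper sign, $\varphi'\ge1$ on $[-2B,0]$, so it suffices to use an action attaining $h_k$. For the lower sign, $0<\varphi'\le1$ there. Hence $\varphi(h_k)-\varphi(y_k)\le(h_k-y_k)^+\le\Delta$ for every action.

Let $u_k=q+\beta t_k+B+\varphi(y_k)$. Using (3.4) and (A1), and then (2.2), (A2), and (3.1), we obtain
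$$\begin{aligned}\pm R_{\pm\eta}[g+Mu_k(F)]&\le\pm(\beta t_k+B)+R_{2\eta}[\pm(g+Mq(F))]+R_{2\eta}[\pm\varphi(h_k(F))]\\&\le\pm\big\{\beta t_k+B+q+\beta+\varphi(Eh_k(F))\big\}+\eta H^2.\end{aligned}$$
Since $\pm\varphi$ is concave, (3.2) holds for $u_k,u_{k+1}$ with $v=\eta H^2$. Apply Lemma 3.1 repeatedly with $\theta'=\theta$. At each of the times $m$ and $n$, replacing $\varphi(y_k)$ by $y_k$ costs at most $8\eta B^2$, by (A4). □

It is essential below that $B^2$ is not multiplied by $\ell$.

**3.2. ODE analysis.** We compare the iterates with solutions of
$$\dot U=\hat TU-U.\tag{3.5}$$
This equation is well posed in the space of bounded measurable functions of $z$ and the sample point. By variation of constants and Gronwall's inequality, it preserves any bound $|U|\le B$.

In Lemma 3.3 and Theorems 3.5 and 3.6, we assume that
$$\gamma_n\le C_0(n+1)^{-\omega}\quad\text{for some }\omega\in(1/2,1),\tag{3.6}$$
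and put $c=\omega-1/2$. This includes $\gamma_n=1/(n+1)$. The letter $C$ denotes constants depending only on $H,r,C_0,\omega$ and on exponents fixed in the argument. Set $D(\tau)=D^k$ for $t_k\le\tau<t_{k+1}$.

LEMMA 3.3. *The following hold for all integers $t\ge C$.*

(i) *$\|D(\tau)\|_t\le Ct^{1/2-c}$ for $0\le\tau\le t$.*

(ii) *For each integer $1\le s\le t/8$, there is a solution $U$ of (3.5) on $[t-4s,t]$ such that $|U|\le\sqrt t$ and*
$$\|D(\tau)-U(\tau)\|_s\le Ct^{-c}\sqrt s,\qquad t-4s\le\tau\le t.$$

*Proof.* For indices $k\le t$, we have $|D^k|\le t_k+H\le Ct^{1-\omega}$. From index $t$ onward, apply Lemma 3.1 with
$$u_k=q+\beta t_k,\qquad \theta'=\theta=t^\omega,\qquad \eta=\theta\gamma_k.$$
By (A2), we may take $v=\theta\gamma_kH^2$. Thus, whenever $t_k\le t$,
$$\mathcal E_\theta^\pm(D^k)\le Ct^{1-\omega}+tL/\theta+\theta H^2\sum_{j\ge t}\gamma_j^2\le Ct^{1-\omega}.$$
Now (A3) gives (i). For large $t$ it also gives
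$$P(|D^k(z)|>\sqrt t)\le2\exp(-t^{1+c}/2).\tag{3.7}$$

For (ii), let $m$ be the last index with $t_m\le t-4s$. Then $t_m\ge t/3$ and $t-t_m\le5s$. Since $t_k\le C\sqrt{k+1}$, condition (3.6) gives
$$\gamma_k\le\gamma:=Ct^{-1-2c},\qquad k\ge m.$$
Truncate $D^m$ to $[-\sqrt t,\sqrt t]$. From the truncated function, start three evolutions: the stochastic iteration $\tilde D^k$, using the same samples as $D^k$; the noiseless iteration $\bar D^k$; and the solution $U$ of (3.5), starting at time $t_m$. We bound the three successive differences up to time $t$.

First, (3.7) gives $\|D^m-\tilde D^m\|_s\le2(t+H)e^{-t^c/2}$. Conditioning on $\xi_k$ and arguing as for (3.3), we see that step $k$ multiplies this distance by at most $1+\gamma_k(r^{1/s}-1)$. The product of these factors is at most $e^{5(r-1)}$. Hence $\|D^k-\tilde D^k\|_s\le Ct^{-c}$.

Second, condition on $\xi_0,\dots,\xi_{m-1}$ and apply Lemma 3.2 with
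$$B=\sqrt t,\qquad \ell=5s,\qquad \theta=t^c\sqrt s.$$
Here $\theta\gamma B\le Ct^{-c}\le1/8$. Together with (A3), the lemma gives $\|\tilde D^k-\bar D^k\|_s\le Ct^{-c}\sqrt s$.

Finally, $\bar D^k$ is an Euler scheme for (3.5). Its step maps are nonexpansive, and its local errors are at most $2B\gamma_k^2$. Including interpolation between grid points, its max-norm error is at most $CB\gamma s\le Ct^{-c}\sqrt s$. □

The next lemma expresses the smoothing effect of the ODE. It divides an additive error in a Lipschitz bound by $\sqrt s$.

LEMMA 3.4. *Let $s\ge1$ be an integer, and let $U$ solve (3.5) on $[0,4s]$ with $|U|\le B$. Suppose that, for some $\rho,\epsilon\ge0$,*
$$\|U(\tau)-U(\sigma)\|_s\le\rho(\tau-\sigma)+\epsilon,\qquad0\le\sigma\le\tau\le4s.$$
*Then, for $2s\le\sigma\le\tau\le4s$,*
$$\|U(\tau)-U(\sigma)\|_s\le r\Big(\rho+\frac{4\epsilon}{\sqrt s}\Big)(1+\tau-\sigma)+2rB(2/e)^s.$$

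*Proof.* Variation of constants gives
$$U(\tau)-U(\sigma)=\int_\sigma^\tau e^{-(\tau-y)}\big(\hat TU(y)-U(\sigma)\big)\,dy,$$
$$U(\sigma)=e^{-\sigma}U(0)+\int_0^\sigma e^{-(\sigma-y)}\hat TU(y)\,dy.$$
Starting from $\sigma_0=\sigma$ and $\tau_0=\tau$, let $\sigma_i$ and $\tau_i$ decrease by independent exponential amounts of mean one. Put
$$\mathcal A_j=\{\tau_{i+1}>\sigma_i\text{ for all }i<j\},\qquad d(\sigma,\tau)=\|U(\tau)-U(\sigma)\|_s.$$
Substituting the second formula into the first and using (3.3), we get
$$d(\sigma,\tau)\le r^{1/s}E[d(\sigma_1,\tau_1);\mathcal A_1,\ \sigma_1\ge0]+2B\,P(\sigma_1<0).$$
After $s$ iterations, the hypothesis yields
$$d(\sigma,\tau)\le r\,E[\rho(\tau_s-\sigma_s)+\epsilon;\mathcal A_s]+2rB\,P(\sigma_s<0).$$

The sequence $(\tau_i-\sigma_i)1_{\mathcal A_i}$ is a martingale, because $\int_0^x(x-y+1)e^{-y}dy=x$. Its mean is therefore $\tau-\sigma$. On $\mathcal A_s$, the random walk $\tau_i-\sigma_i$ stays positive for $s$ steps, so (A5) gives $P(\mathcal A_s)\le4(1+\tau-\sigma)/\sqrt s$. Finally, Chernoff's bound and $\sigma\ge2s$ give $P(\sigma_s<0)\le(2/e)^s$. □

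**3.3. Convergence.**

THEOREM 3.5. *Suppose that Assumption 2.1 and (3.6) hold. Then $f_n\to\beta$ a.s., and, for each $z\in Z$,*
$$TQ^n(z)-Q^n(z)\to\beta\quad\text{a.s.}$$
*Moreover, for every $p\ge1$ and $0<c'<\omega-1/2$,*
$$\|f_n-\beta\|_p+\|TQ^n-Q^n-\beta\|_p\le C(1+t_n)^{-c'},\tag{3.8}$$
*where $C$ depends only on $H,r,C_0,\omega,p,c'$.*

*Proof.* Choose an integer $I\ge2$ such that $\kappa=1/I$ satisfies $c-\kappa/2\ge c'$. Put
$$t=\lceil t_n\rceil,\qquad s_i=\lceil t^{1-i\kappa}\rceil\quad(0\le i<I),\qquad \delta=t^{\kappa/2-c}.$$
For bounded $t$, (3.8) follows from the bounds in section 2.2. We may thus assume that Lemma 3.3 applies, that $8s_i\le s_{i-1}$, and that $s_{I-1}\ge\max(p,2)$.

We prove by induction on $i$ that
$$\|D(\tau)-D(\sigma)\|_{s_i}\le C\delta(\tau-\sigma)+Ct^{-c}\sqrt{s_i},\qquad t-s_i\le\sigma\le\tau\le t.\tag{3.9}$$
For $i=0$, this follows from Lemma 3.3(i). Suppose that it holds for $i-1$, and take the solution $U$ given by Lemma 3.3(ii) for $s=s_i$. Since $\|\cdot\|_{s_i}\le\|\cdot\|_{s_{i-1}}$, this solution satisfies the hypothesis of Lemma 3.4 on $[t-4s_i,t]$, with
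$$\rho=C\delta,\qquad \epsilon=Ct^{-c}\sqrt{s_{i-1}},\qquad B=\sqrt t.$$
Both $\epsilon/\sqrt{s_i}$ and $B(2/e)^{s_i}$ are at most $C\delta$. Consequently,
$$\|U(\tau)-U(\sigma)\|_{s_i}\le C\delta(1+\tau-\sigma),\qquad t-2s_i\le\sigma\le\tau\le t.\tag{3.10}$$
Another use of Lemma 3.3(ii) proves (3.9), because $\delta\le t^{-c}\sqrt{s_i}$. The number of induction steps does not depend on $t$, so neither do the constants.

At the last scale $s=s_{I-1}$, the tracking error $Ct^{-c}\sqrt s$ is at most $C\delta$. Integrating (3.5) gives
$$\hat TU(t_n)-U(t_n)=U(t_n)-U(t_n-1)+\int_{t_n-1}^{t_n}\big[\hat TU(t_n)-\hat TU(\sigma)-U(t_n)+U(\sigma)\big]\,d\sigma.$$
By (3.3) and (3.10), the norm of this expression is at most $C\delta$. The tracking bound then gives
$$\|TQ^n-Q^n-\beta\|_s=\|\hat TD^n-D^n\|_s\le C\delta.$$

For the offset, put $o_n=D^n(z_0)-(f_n-\beta)$. Equation (2.6) becomes
$$o_{n+1}=(1-\gamma_n)o_n+\gamma_nD^n(z_0).$$
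Thus $o_n$ is a convex combination of $o_0$ and the $D^k(z_0)$, $k<n$. Counting $o_0$ at time zero, the terms with $t_n-t_k>y$ have total weight at most $e^{1-y}$. Apply (3.9) to the terms with $t_n-t_k\le s-1$, and bound the others by $Ct$. We obtain
$$\|f_n-\beta\|_s\le C\delta+Cte^{-s}\le C\delta.$$
This proves (3.8). Taking $p>3/c'$ and applying the Borel–Cantelli lemma along $\{n_j\}$ proves the almost sure statements. □

Let $\pi_n(x)$ minimize $Q^n(x,\cdot)$, with ties broken in a fixed order. The stochastic shortest path formulation used in [1] turns (3.8) into convergence of the Q-factors.

THEOREM 3.6. *Suppose that Assumption 2.2 and (3.6) hold. Then Assumption 2.1 holds with $H=2K$, and (2.2) has a bounded solution $Q^*$ with $Q^*(z_0)=\beta$ for which the following are true.*

(i) *For each $z$, $Q^n(z)\to Q^*(z)$ a.s. Also, $\|Q^n-Q^*\|_p\le C(1+t_n)^{-c'}$ for $p,c'$ as in Theorem 3.5.*

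(ii) *The average cost of the stationary policy $\pi_n$, run with new disturbances, tends to $\beta$ a.s.*

(iii) *If the same $\xi_n$ drive the system and the algorithm, then the control $A_n=\pi_n(X_n)$ has average cost $\beta$.*

*Proof.* Define
$$T_0u(z)=E[g+Mu(F)1\{F\ne x_*\}].$$
This is a contraction of modulus $1-1/K$ in the $w$-weighted max-norm. For $\lambda\in[0,1]$, the solution of $q_\lambda=T_0q_\lambda-\lambda$ is continuous in $\lambda$ and satisfies $|q_\lambda|\le w$. Since $q_0\ge0\ge q_1$, there is a $\beta$ with $Mq_\beta(x_*)=0$. Then $Tq_\beta=q_\beta+\beta$, so $q_\beta+K$ satisfies Assumption 2.1. Set $Q^*=q_\beta-q_\beta(z_0)+\beta$.

Put $Y^n=Q^n-MQ^n(x_*)$. Then $T_0Y^n=TY^n$, and hence
$$Y^n-q_\beta=T_0Y^n-T_0q_\beta-(TQ^n-Q^n-\beta).$$
By Minkowski's inequality, $T_0$ has Lipschitz constant $r^{1/p}(1-1/K)$ for the norm $Y\mapsto\|Y/w\|_p$. This is less than one for large $p$. Thus (3.8) bounds $\|Y^n-q_\beta\|_p$. Since $Q^n=Y^n-Y^n(z_0)+f_n$, the moment bound in (i) follows. Almost sure convergence follows along $\{n_j\}$ as before.

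For the remaining assertions, note that
$$\Delta(x,\pi_n(x))\le G_n(x):=\min\{H,\ 2\max_b|Q^n-Q^*|(x,b)\}.$$
Under every policy, the first positive time $\tau$ at which $x_*$ is visited satisfies $P(\tau>j)\le K(1-1/K)^j$.

By (2.3) and the renewal-reward theorem, the excess cost of $\pi_n$ is at most
$$\sum_{j\ge0}E_{x_*}^{\pi_n}[G_n(X_j);\tau>j],$$
where the training samples are held fixed. The law of $X_j$ is dominated by the sum of its laws under the $r^j$ open-loop action sequences. This sum is a deterministic finite measure. By (i) and Fubini's theorem, almost surely $G_n\to0$ almost everywhere for that measure. Each term of the series therefore tends to zero. The geometric bound on $\tau$ proves (ii).

For (iii), fix $N$. Except on an event of probability at most $K(1-1/K)^N$, one of $X_{n-N},\dots,X_n$ equals $x_*$. In that case $X_n$ belongs to a list of at most $\sum_{j\le N}r^j$ points determined by $\xi_{n-N},\dots,\xi_{n-1}$. The list is independent of $Q^{n-N}$. By (i), the expected sum of $G_{n-N}$ over the list tends to zero. Also, $\sup_z|Q^n-Q^{n-N}|\to0$ by (2.7), since $\gamma_nt_n\to0$. Hence
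$$\limsup_nE\,\Delta(X_n,A_n)\le HK(1-1/K)^N.$$
Let $N\to\infty$ and use (2.3). □

*Remark.* Part (ii) fails under Assumption 2.1 alone, whatever the learning method. Let the state be a clock, divided into phases whose lengths increasingly dominate all preceding time. Give each phase a hidden binary label. Independently for each phase, a coordinate of $\xi$ shows the label or a blank with equal probabilities. Charge cost one when the action contradicts the displayed label of the current phase. Then $\beta=0$ and $H=1$. If the labels are independent fair bits, infinitely many are unseen in any fixed finite sample. A stationary policy computed from that sample therefore has average cost at least $1/4$ a.s.

**3.4. Sharpness of the stepsize exponent.** The following applies to $\gamma_n=(n+1)^{-\omega}$ for every $0<\omega\le1/2$.

THEOREM 3.7. *Suppose that $\gamma_n\to0$ and that $t_n\ge2\nu\sqrt n$ for all $n$ and some $\nu>0$. There is a countable model with three actions, satisfying Assumption 2.1 with $q=0$, for which $P(f_n\to\beta)=0$.*

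*Proof.* Take an infinite binary tree and a rapidly increasing sequence of integers $d_i\ge2$. Actions 0 and 1 lead to the two children. At each node of depth $d_i-1$, action 2 leads to a separate absorbing state, called a leaf of group $i$. Elsewhere, action 2 acts as action 0.

Costs in the tree are $1/2$. At a leaf, the cost is 0 or 1 according to that leaf's own fair coin, regardless of the action. Thus $q=0$ and $\beta=1/2$. Let $z_0$ be the root with action 0. At a leaf $x$,
$$D^k(x,\cdot)=\tfrac12\sum_{j<k}\gamma_j\epsilon_j(x),$$
where the $\epsilon_j(x)$ are independent fair signs.

Fix a large $i$ and write $d=d_i$. Let $N_k=\sum_{j<k}I_j$, where the $I_j$ are auxiliary independent Bernoulli variables with means $\gamma_j$. Let $\zeta$ be the maximum of $|D^k|$ over leaves of earlier groups and indices with $t_k\le2d$.

At distance $d$ from the root, we have $D^k\ge-t_k/2=-EN_k/2$. By induction on $k$, entries at nodes of depth $d-j$ are therefore at least $-\zeta-\frac12E(N_k-j)^+$ while $t_k\le2d$. Let $k_1$ be the last index with $t_k\le d-\sqrt d/\nu$. The inequality $(x-y)^+\le x^2/(4y)$ for $y>0$, applied with $x=N_{k_1}-t_{k_1}$, gives
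$$D^{k_1}(z_0)\ge-\zeta-\nu\sqrt d/8.\tag{3.11}$$

Let $m$ be the first index with $t_m\ge\nu\sqrt d$, so that $m\le d/4+1$. There are $2^{d-2}$ leaves of group $i$ accessible through $z_0$. With probability tending to one, some such leaf has its first $m$ signs negative. Choose the first one, $x$, and let $\zeta'$ be the maximum of $|D^j(x,\cdot)-D^m(x,\cdot)|$ over $j\ge m$ with $t_j\le2d$.

Unrolling the recursion along the path to $x$ gives $D^k(z_0)\le E\,D^{J}(x,\cdot)$. Here $J$ is the index of the $d$th success among $I_{k-1},I_{k-2},\dots$, or zero if there is none. The expectation is over the $I_j$ only. Let $k_2$ be the first index with $t_k\ge t_m+d+2\sqrt d$. For $k=k_2$, Chebyshev's inequality gives $P(J\ge m)\ge1/2$. Thus
$$D^{k_2}(z_0)\le-\nu\sqrt d/4+\zeta'.\tag{3.12}$$

Since $\sum_{j:\,t_j\le2d}\gamma_j^2=o(d)$, Kolmogorov's inequality gives $\zeta'/\sqrt d\to0$ in probability. Earlier groups contain only finitely many leaves, so the same holds for $\zeta$ if $d_i$ grows fast enough. By (3.11) and (3.12), almost surely
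$$D^{k_1}(z_0)-D^{k_2}(z_0)\ge\nu\sqrt d/16$$
for infinitely many $i$. On the other hand, (2.6) gives
$$D^{k_2}(z_0)-D^{k_1}(z_0)=f_{k_2}-f_{k_1}+\sum_{k_1\le k<k_2}\gamma_k(f_k-\beta).$$
Since $t_{k_2}-t_{k_1}=O(\sqrt d)$, this is $o(\sqrt d)$ on the event $f_n\to\beta$. That event therefore has probability zero. □

## 4. Rates of convergence.

**4.1. Upper bounds.** To estimate $\beta$ efficiently, we average the offsets:
$$\hat\beta_n(z)=\frac1{t_n}\Big(Q^n(z)+\sum_{k<n}\gamma_kf_k\Big)=\frac{W^n(z)}{t_n}.$$
The next lemma replaces the factor $H^2$ from Hoeffding's inequality by $H$. It plays the role of the total variance estimate in [2].

LEMMA 4.1. *Let $H\ge1$, $(1-\alpha)H\le1$, and $0<\eta\le1/(4H)$. Put $\varphi=\varphi_{\pm2\eta}$. Suppose that $u,\tilde u:Z\to[0,H]$ and a constant $\rho$ satisfy*
$$\tilde u+\rho=E[g+\alpha Mu(F)],\qquad |\tilde u-E\,Mu(F)|\le1.$$
*Then*
$$\pm\big\{R_{\pm\eta}[g+\alpha M\varphi(u)(F)]-\rho-\varphi(\tilde u)\big\}\le7\eta H.$$

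*Proof.* Put $y=E\,Mu(F)$ and $\psi(x)=\varphi(x)-x$. Since $\varphi$ is increasing, it commutes with $M$. By (A1), (A2), and (3.1), the left side is at most
$$\eta/4+|\alpha\psi(y)-\psi(\tilde u)|.$$
On $[0,H]$, (A4) gives $|\psi|\le2\eta H^2$ and $|\psi'|\le4\eta H$. The second term is therefore at most $2(1-\alpha)\eta H^2+4\eta H\le6\eta H$. □

THEOREM 4.2. *Suppose that Assumption 2.1 holds. Let $0<\varepsilon\le1/4$ and $0<\delta<1$, and use the constant stepsize $\gamma=\varepsilon^2/(HL)$. If*
$$n\ge\frac{H^2L}{\varepsilon^3}+\frac{H\log(2/\delta)}{\varepsilon^2},$$
*then $P(|\hat\beta_n(z)-\beta|>11\varepsilon)\le\delta$ for each $z$.*

*Proof.* Take $\eta=\varepsilon/H$ and $\theta=\eta/\gamma=L/\varepsilon$. Since $|q-E\,Mq(F)|=|Eg-\beta|\le1$, Lemma 4.1 applies with $u=\tilde u=q$ and $\rho=\beta$. It verifies (3.2) for
$$u_k=\varphi_{\pm2\eta}(q)+\beta t_k,\qquad v=7\varepsilon.$$
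Because $0\le\varphi_{\pm2\eta}(q)\le2H$, Lemma 3.1 gives
$$\mathcal E_\theta^\pm(W^n-\beta t_n)\le2H+8\varepsilon t_n.$$
By (A3), with probability at least $1-\delta$,
$$|\hat\beta_n(z)-\beta|\le\frac{2H}{n\gamma}+8\varepsilon+\frac{\log(2/\delta)}{n\eta}\le11\varepsilon.\qquad\square$$

THEOREM 4.3. *Let $0<\alpha<1$ and $H=1/(1-\alpha)$. Let $q_\alpha$ be the optimal discounted Q-factor. Run (2.5) with $\gamma_k=1/(1+(1-\alpha)k)$. For each $z$, $n\ge1$, and $0<\delta<1$, with probability at least $1-\delta$,*
$$|W^n(z)-q_\alpha(z)|\le28\sqrt{\frac{H^4L+H^3\log(2/\delta)}n}.$$

*Proof.* Put $\Lambda=HL+\log(2/\delta)>1$ and $\varepsilon=\sqrt{\Lambda H^3/n}$. Both $W^n$ and $q_\alpha$ lie in $[0,H]$, so the claim is immediate if $n<16H\Lambda$. Otherwise, put $m=\lceil16H\Lambda\rceil$ and define, for $k\ge m$,
$$b_k=H+k-1,\qquad \theta_k=\sqrt{\Lambda b_k/H^3},\qquad \eta_k=\gamma_k\theta_{k+1}=\sqrt{\Lambda/(Hb_{k+1})}.$$
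Then $\gamma_k=H/b_{k+1}$ and $\eta_k\le1/(4H)$. The factor $\mu_k=1-\gamma_k+\gamma_k\alpha$ equals $b_k/b_{k+1}$, so $\mu_k\theta_{k+1}\le\theta_k$.

Let $u_k=\varphi_{\pm2\eta_k}(q_\alpha)$. By (A4), $\pm u_k\le\pm u_{k+1}$. Lemma 4.1 applies with $u=\tilde u=q_\alpha$ and $\rho=0$, because
$$|q_\alpha-E\,Mq_\alpha(F)|=|Eg-(1-\alpha)E\,Mq_\alpha(F)|\le1.$$
For $e_k=\mathcal E_{\theta_k}^\pm(W^k-u_k)$, Lemma 3.1 now yields
$$b_{k+1}e_{k+1}\le b_ke_k+HL/\theta_k+7H^2\eta_k\le b_ke_k+8\sqrt{\Lambda H^3/k}.$$
Since $e_m\le2H$, $b_m\le17H\Lambda$, and $b_n\ge n\ge16H\Lambda$, summation gives
$$e_n\le34H^2\Lambda/n+16\varepsilon\le25\varepsilon.$$
Finally, $|u_n-q_\alpha|\le2\eta_nH^2\le2\varepsilon$ and $\log(2/\delta)/\theta_n\le\varepsilon$. Apply (A3). □

For finite $S$, a union bound shows that
$$O\Big(\frac{H^4\log r+H^3\log(|S|r/\delta)}{\varepsilon^2}\Big)$$
iterations give max-norm error at most $\varepsilon$ with probability $1-\delta$. The condition in [13] is $n\ge CH^4\varepsilon^{-2}(\log n)^4\log(|S|rn/\delta)$. In our bound, the logarithms of $n$ disappear and $\log|S|$ multiplies only $H^3$.

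**4.2. Optimality.** To see that these rates cannot be improved, we place a standard family of nearly identical coins, as in [2], at the leaves of a tree, as in [12]. An estimator may know $F$, $g$, and $H$, and may use $\xi_0,\dots,\xi_{n-1}$ in any way.

THEOREM 4.4. *Let $r\ge2$, $H\ge4$, and $0<\varepsilon\le1/36$. In each of the following cases, every estimator has error greater than $\varepsilon$ with probability at least $3/8$ on some finite model with $r$ actions.*

(i) *The model satisfies Assumption 2.1, the quantity estimated is $\beta$, and $n\le H^2L/(30000\,\varepsilon^3)$.*

(ii) *The discount factor is $1-1/H$, the quantity estimated is the optimal cost from a given state, and $n\le H^4L/(30000\,\varepsilon^2)$.*

*Proof.* Take an $r$-ary tree of depth $d$ in which actions select children. Each leaf has an independent coin. Under the null law, every coin has success probability $p\le1/2$. Under alternative $j$, the coin at leaf $j$ instead has probability $p(1-\kappa)$.

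For $n$ samples, the likelihood ratios of the alternatives are independent under the null law. They have mean one and second moment at most $e^{2np\kappa^2}$. If
$$2np\kappa^2\le(d-2)L,\tag{4.1}$$
their average has variance at most $r^{-2}\le1/4$. The total variation distance between the null law and the uniform mixture of alternatives is then at most $1/4$. It thus suffices to arrange (4.1), with the estimated quantity differing by more than $2\varepsilon$ between the null law and every alternative.

For (i), give tree moves cost $1/2$. At a leaf $x$, one action has cost zero. It leads to a companion state $x'$ if the coin succeeds, and otherwise stays at $x$. The other actions return to the root at cost $1/2$. At $x'$ the cost is one, and the chain returns to $x$ with probability $p$, using a separate coin whose law is the same in all models. Choose
$$p=2/H,\qquad d=\lfloor H/(24\varepsilon)\rfloor,\qquad \kappa=12\varepsilon/(1+6\varepsilon).$$
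Under alternative $j$, put $\beta=1/2-3\varepsilon$ and
$$h(x)=3\varepsilon\operatorname{dist}(x,j),\qquad h(x')=h(x)+(1-\beta)/p.$$
Here the distance counts downward moves and returns from leaves to the root, so it is at most $2d$.

Then $\beta+h=\min_aE[g+h(F)]$. Indeed, moves along a shortest path to $j$ give equality, as do the companion states. The coin action at $j$ gives equality because $(1-\kappa)(1-\beta)=\beta$. Every other action gives at least $\beta+h$. Under the null law the same equation holds with $\beta=1/2$, $h(x)=0$, and $h(x')=1/(2p)$.

In all these models, $q=E[g+h(F)]$ solves (2.2) and lies between zero and $1+H/4+H/2\le H$. Finally, $2p\kappa^2\le576\varepsilon^2/H$ and $d-2\ge H/(48\varepsilon)$, so (4.1) holds.

For (ii), give the leaves cost zero and all other states cost one. A successful coin sends the chain from its leaf to an absorbing state; otherwise the chain stays at the leaf. If $p_x$ is the success probability at leaf $x$, the optimal cost at the root is
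$$H-\alpha^d\max_x\,(H^{-1}+\alpha p_x)^{-1}.$$
Take $p=1/H$, $d=\lfloor H\rfloor$, and $\kappa=40\varepsilon/H$. Each alternative changes this cost by at least $\alpha^{d+1}\kappa H/4>2\varepsilon$, since $\alpha^{d+1}\ge(3/4)^5>1/5$. Also, $2p\kappa^2=3200\varepsilon^2/H^3$ and $d-2\ge H/4$, which gives (4.1). □

**4.3. Models without an optimality equation.** The averaged offsets remain meaningful without Assumption 2.1. Note that $T^j0(z)$ is the optimal $j$-stage cost starting with the pair $z$.

THEOREM 4.5. *Suppose that $\gamma_nt_n\to0$. Without Assumptions 2.1 and 2.2, for each $z$,*
$$\hat\beta_n(z)-t_n^{-1}T^{\lfloor t_n\rfloor}0(z)\to0\quad\text{a.s.}$$
*In particular, $\hat\beta_n(z)$ converges a.s. to $\lim_jT^j0(z)/j$ whenever that limit exists.*

*Proof.* Let $\bar W^0=0$ and $\bar W^{k+1}=(1-\gamma_k)\bar W^k+\gamma_kT\bar W^k$. With $N_n$ as in the proof of Theorem 3.7, nonexpansivity and induction on $n$ give the standard estimate (cf. [14])
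$$\sup_z|\bar W^n-T^j0|\le E|N_n-j|.$$
For $j=\lfloor t_n\rfloor$, the right side is at most $\sqrt{t_n}+1$.

Fix $\delta\in(0,1)$, write $t=t_n$, and let $m$ be the last index with $t_m\le\delta t$. Put
$$\theta=1/\delta,\qquad \eta=\theta\sup_{k\ge m}\gamma_k=o(1/t).$$
Apply Lemma 4.1 with $H=t+1$, $\rho=0$, $u=\bar W^k$, and $\tilde u=T\bar W^k$. Together with the concavity of $\pm\varphi$, it verifies (3.2) for $u_k=\varphi_{\pm2\eta}(\bar W^k)$ with $v=o(1)$. Since $|W^m-\bar W^m|\le\delta t$, Lemma 3.1 and (A4) give
$$\mathcal E_\theta^\pm(W^n-\bar W^n)\le(1+L)\delta t+o(t).$$
Thus $P(|W^n-\bar W^n|(z)>(3+L)\delta t)\le2e^{-t}$ for large $n$. Apply the Borel–Cantelli lemma along $\{n_j\}$, noting that $\bar W^n$ also obeys (2.7). Then let $\delta$ tend to zero along a sequence. □

## 5. Conclusions.

For finitely many actions and bounded costs, synchronous RVI Q-learning needs no structure on the state space. A bounded solution of the optimality equation gives convergence of the offset and the residual, with critical stepsize exponent $1/2$. Uniform recurrence gives convergence of the Q-factors and optimal control. With suitable stepsizes, the plain algorithms are minimax optimal estimators of the optimal cost over models of unrestricted size. Three questions remain.

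(i) Our proofs use synchronous updates. An asynchronous version would have to account for update frequencies that have no positive lower bound.

(ii) Theorems 3.5 and 3.7 do not decide borderline schedules such as $\gamma_n=(\sqrt n\log n)^{-1}$. We also do not claim that the exponent in (3.8) is optimal.

(iii) The stepsize in Theorem 4.2 uses $H$. It would be useful to attain the same rate without this information, and to allow unbounded costs.

## Appendix.

**(A1)** For $\theta>0$, $R_\theta[X]$ is nondecreasing in $X$ and in $\theta$. It is convex in $X$ by Hölder's inequality. For $\mu>0$,
$$R_\theta[\mu X]=\mu R_{\mu\theta}[X],\qquad R_{-\theta}[X]=-R_\theta[-X].$$
The Cauchy–Schwarz inequality gives $R_\theta[X+Y]\le R_{2\theta}[X]+R_{2\theta}[Y]$. Bounding a maximum of exponentials by their sum gives
$$R_\theta[\max_{b\in A}X_b]\le\max_{b\in A}R_\theta[X_b]+L/\theta.$$

**(A2)** Hoeffding's lemma states that $R_\theta[X]\le EX+\theta\ell^2/8$ if $\theta>0$ and $X$ takes values in an interval of length $\ell$.

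**(A3)** If $R_\theta[X]\le v$ and $R_\theta[-X]\le v$, then Markov's inequality gives $P(|X|>v+y/\theta)\le2e^{-y}$. Integration gives $(E|X|^p)^{1/p}\le v+2p/\theta$ for $p\ge1$.

**(A4)** We have $\varphi_\lambda(y)=\int_0^y(1+\lambda x)^{-1}dx$. This function is increasing in $y$ and nonincreasing in $\lambda$. It is concave in $y$ for $\lambda>0$ and convex for $\lambda<0$. If $|\lambda y|\le1/2$, then
$$|\varphi_\lambda(y)-y|\le|\lambda|y^2,\qquad|\varphi_\lambda'(y)-1|\le2|\lambda y|.$$

**(A5)** Let a random walk start at $x\ge0$, with increments distributed as the difference of two independent exponential variables of mean one. The probability that it stays positive for $s$ steps is at most $4(1+x)/\sqrt s$.

To see this, assume that $x<\sqrt s$, and let $N$ be the first positive time at which the walk is outside $(0,\sqrt s)$. On either side, the overshoot is exponential with mean one. Wald's identities show that the probability of an upper exit is $(1+x)/(\sqrt s+2)$ and that $2EN\le(1+x)(\sqrt s+2)+2$. The probability in question is at most the probability of an upper exit plus $EN/s$.

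## REFERENCES

[1] J. Abounadi, D. Bertsekas, and V. S. Borkar, *Learning algorithms for Markov decision processes with average cost*, SIAM J. Control Optim., 40 (2001), pp. 681–698.

[2] M. G. Azar, R. Munos, and H. J. Kappen, *Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model*, Mach. Learn., 91 (2013), pp. 325–349.

[3] C. Beck, A. Jentzen, K. Kleinberg, and T. Kruse, *Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems*, arXiv:2303.03390, 2023.

[4] M. Benaïm, *Dynamics of stochastic approximation algorithms*, in Séminaire de Probabilités XXXIII, Lecture Notes in Math. 1709, Springer, Berlin, 1999, pp. 1–68.

[5] M. Bravo and R. Cominetti, *Stochastic fixed-point iterations for nonexpansive maps: Convergence and error bounds*, SIAM J. Control Optim., 62 (2024), pp. 191–219.

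[6] R. Cominetti, J. A. Soto, and J. Vaisman, *On the rate of convergence of Krasnosel'skiĭ–Mann iterations and their connection with sums of Bernoullis*, Israel J. Math., 199 (2014), pp. 757–772.

[7] O. Hernández-Lerma, *Adaptive Markov Control Processes*, Springer, New York, 1989.

[8] R. A. Howard and J. E. Matheson, *Risk-sensitive Markov decision processes*, Management Sci., 18 (1972), pp. 356–369.

[9] Y. Jiao, J. Woo, G. Li, G. Joshi, and Y. Chi, *Sample complexity of average-reward Q-learning: From single-agent to federated reinforcement learning*, arXiv:2601.13642, 2026.

[10] A. Kar, S. Chandak, R. Singh, and S. Bhatnagar, *Minimax convergence rates for synchronous RVI Q-learning in weakly communicating MDPs*, arXiv:2612.38720, 2026.

[11] A. D. Kara and S. Yüksel, *Approximations and learning for continuous state and action MDPs under average cost criteria*, arXiv:2308.07591, 2023.

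[12] M. Kearns, Y. Mansour, and A. Y. Ng, *A sparse sampling algorithm for near-optimal planning in large Markov decision processes*, Mach. Learn., 49 (2002), pp. 193–208.

[13] G. Li, C. Cai, Y. Chen, Y. Wei, and Y. Chi, *Is Q-learning minimax optimal? A tight sample complexity analysis*, Oper. Res., 72 (2024), pp. 222–236.

[14] G. Vigeral, *Evolution equations in discrete and continuous time for nonexpansive operators in Banach spaces*, ESAIM Control Optim. Calc. Var., 16 (2010), pp. 809–832.

[15] M. J. Wainwright, *Stochastic approximation with cone-contractive operators: Sharp $\ell_\infty$-bounds for Q-learning*, arXiv:1905.06265, 2019.

[16] J. Wan, S. R. Sinclair, D. Shah, and M. J. Wainwright, *Exploiting exogenous structure for sample-efficient reinforcement learning*, arXiv:2409.14557, 2024.

[17] Y. Wan, H. Yu, and R. S. Sutton, *On convergence of average-reward Q-learning in weakly communicating Markov decision processes*, arXiv:2408.16262, 2024.

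[18] M. Zurek and Y. Chen, *The plug-in approach for average-reward and discounted MDPs: Optimal sample complexity analysis*, arXiv:2410.07616, 2024.
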